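# An Entropy Threshold for Sample-Efficient Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods such as SERPO lower the sampling cost of policy optimization by reusing each batch of prompts for several updates. Their guarantees still rely on a steady supply of freshly randomized batches. We show that in the worst case this supply cannot be replaced by reuse or by stable data selection. Let $N$ be the number of prompts, and let $T=\mathcal L\Delta/\epsilon$ be the order of the number of steps that full-batch gradient ascent needs to reach $\|\nabla J\|^2\le\epsilon$. Suppose that batches contain at most $N/400$ prompts and that their sequence has fewer than $T/\mathrm{polylog}\,N$ bits of entropy. Then every learner must load $NT/\mathrm{polylog}\,N$ prompts, which is essentially the full-batch cost. This holds with exact gradients, arbitrary reuse within a batch, and unlimited randomness in the updates. Conversely, we give a recursive algorithm that attains the optimal incremental-gradient complexity $O(N+\sqrt N\,T)$ with $O(T+\log N)$ bits. Up to polylogarithmic factors, the same amount of entropy is therefore necessary for any speedup and sufficient for the full speedup of variance reduction.

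## 1 Introduction

Group Relative Policy Optimization (Shao et al., 2024) spends much of its budget generating responses to newly loaded prompts. One way to reduce this cost is to select informative prompts (Sun et al., 2025). Another is to extract more updates from each batch, through variance reduction (Johnson and Zhang, 2013; Nguyen et al., 2017; Fang et al., 2018; Papini et al., 2018) or trajectory reuse (Montenegro et al., 2026). SERPO (Anonymous) follows the second route, with the aim of separating the precision of a gradient estimate from its sampling cost.

The analysis of SERPO depends on a further resource. Its anchor gradient is unbiased because each batch is treated as a fresh random draw, independent of the current policy. Selection rules and curricula give up some of this randomness. This raises a basic question: how much randomness in the choice of prompts does a speedup over full-batch training require?

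Earlier work settles the two extremes for smooth nonconvex finite sums. Deterministic algorithms need $\Omega(NT)$ gradient evaluations (Emmenegger et al., 2022; see Woodworth and Srebro, 2016, for the convex case). With unlimited randomness, the complexity is $\Theta(N+\sqrt N\,T)$ (Fang et al., 2018; Peng et al., 2026). Extending the deterministic bound to $H$ random bits by enumerating seeds loses a factor $2^H$, so it says nothing new beyond $H\approx\log N$. Recent guarantees for shuffled variance reduction concern particular algorithms (Medyakov et al., 2026; Nguyen et al., 2025). Lower bounds for stochastic oracles treat fresh randomness as free (Arjevani et al., 2023; Paczolay et al., 2026).

The closest work on conserving randomness is that of Hoza and Klivans (2018), who study an estimator that must report its answers to an adaptive adversary. An optimizer makes no such reports. It faces a fixed objective and can explore, backtrack and perturb its iterates. We construct a smooth objective that nevertheless forces it to identify the prompts it has used.

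We make three contributions.

- **An entropy lower bound.** Every learner with schedule entropy below $T/\mathrm{polylog}\,N$ pays essentially the full-batch cost. The bound covers adaptive selection, and a version of it holds for two-output policies satisfying the assumptions of SERPO. To our knowledge, no earlier bound applies at this scale of entropy.
- **A reduction to subsequences.** For any tree of words over the prompts in which each node has at least $N/2$ children, we build a smooth objective whose stationary points can be found only by loading one of those words in order.
- **A nearly matching algorithm.** A constant number of random bits per update, plus $O(\log N)$, suffices for the optimal variance-reduced rate.

Several ingredients have established precedents. Hiding directions by random rotation follows Woodworth and Srebro (2016) and Carmon et al. (2020). Detecting the samples behind an estimate is the idea of fingerprinting (Bun et al., 2014; Steinke and Ullman, 2015), and sample-dependent trajectories appear in Amir et al. (2021). We also use paths embedded in a landscape (Vavasis, 1993), Fourier features (Rahimi and Recht, 2007), and pairwise independent sampling (Chor and Goldreich, 1989).

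## 2 Preliminaries

### 2.1 Batched Policy Optimization

For prompts $q_1,\dots,q_N$, write
$$J(\theta)=\frac1N\sum_{i=1}^NJ_i(\theta),\qquad J_i(\theta)=\mathbb E_{o\sim\pi_\theta(\cdot|q_i)}[r(q_i,o)].$$
A point is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|^2\le\epsilon$.

A learner runs for $I$ rounds. In each round it loads a batch of at most $B$ prompts. It may then evaluate $J_i$ and $\nabla J_i$ exactly, at adaptively chosen points, for any $i$ in that batch. It has unlimited memory and private randomness, and may return any point $\hat\theta$. Its *sampling cost* is $IB$, and its *schedule* is the sequence of batches $(\mathcal B_1,\dots,\mathcal B_I)$.

Evaluations are free. We require only that $I$, $B$ and the number of evaluations have finite bounds independent of the dimension of $\theta$. Incremental gradient methods are included by taking $B=1$.

### 2.2 Schedule Entropy

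If the schedule is drawn independently of the objective, let $H$ be its Shannon entropy in bits. In particular, $H$ is at most the seed length of the data loader.

An adaptive rule can also extract randomness from the last digits of its observations, and the general definition counts this. The distance between two instances of equal dimension is
$$\max_i\sup_\theta\big(|J_i-J_i'|+\|\nabla J_i-\nabla J_i'\|\big).$$
Let $H_\delta$ be the supremum of the schedule's entropy over random instances whose realizations all lie within distance $\delta$ of each other. Define
$$H=\lim_{\delta\downarrow0}H_\delta .$$

This agrees with the first definition for nonadaptive schedules. Call a selection rule *stable* if the law of its schedule is uniformly continuous in the instance, uniformly over dimensions. An example is a learner whose query points and selection probabilities are Lipschitz functions of earlier gradients, with dimension-free constants. There are finitely many schedules, so for a stable rule $H$ is simply the supremum of the entropy over fixed instances.

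## 3 Algorithm

Our algorithm saves randomness in two ways. It generates a whole mini-batch from $O(\log N)$ bits, and it reuses that mini-batch for about $\log N$ updates. The dependence created by this reuse stays small over so few steps. A second, independent draw then updates the recursive estimator without bias.

Set $m=\lceil\log_2N\rceil$, $N'=2^m$ and $b=\lceil\sqrt N\rceil$, and put $J_i=0$ for $N<i\le N'$. Identify $[N']$ with a finite field. A *two-point draw* picks uniform field elements $x,y$ and lists $x+cy$ for distinct fixed values of $c$. It uses $2m$ bits and gives up to $N'$ pairwise independent uniform indices. For a list $\mathcal M$ of $b$ indices, define
$$J_{\mathcal M}=\frac{N'}{Nb}\sum_{i\in\mathcal M}J_i,\qquad \mathrm{step}(v)=\frac{\eta\,v}{\max\{\|v\|,\sqrt\epsilon\}},\qquad \eta=\frac{\sqrt\epsilon}{10^4\mathcal L}.$$

**Algorithm 1: Low-entropy recursive ascent.** Start at $0$ and make $S=\lceil4\cdot10^5\,T\rceil$ updates in blocks of $m$. Within a block, denote the starting point by $\theta_0$ and the stored gradient estimate by $v_0$.

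1. **Snapshot.** In the first block, and every $\lceil b/m\rceil$ blocks thereafter, set $v_0=\nabla J(\theta_0)$.
2. **Reuse.** Obtain $\mathcal M$ by a two-point draw. For $k=0,\dots,m-1$, set
$$v_k=v_0+\nabla J_{\mathcal M}(\theta_k)-\nabla J_{\mathcal M}(\theta_0),\qquad\theta_{k+1}=\theta_k+\mathrm{step}(v_k).$$
3. **Refresh.** Obtain $\mathcal M_1,\dots,\mathcal M_m$ by one new two-point draw of $mb$ indices. Begin the next block at $\theta_m$ with the estimate
$$v_0+\sum_{k=1}^m\big(\nabla J_{\mathcal M_k}(\theta_k)-\nabla J_{\mathcal M_k}(\theta_{k-1})\big).$$

Return the starting point of a uniformly chosen update.

## 4 Theoretical Analysis

### 4.1 Theoretical Assumptions

**Assumption 4.1 (Smoothness and gap).** Each $J_i:\mathbb R^d\to\mathbb R$ has an $\mathcal L$-Lipschitz gradient, and $\sup J-J(0)\le\Delta$.

An *instance* is any finite sum satisfying this assumption, in any finite dimension. SERPO assumes a finite output space $\mathcal O$, $L$-smooth output probabilities, and $|r|\le R$. These imply Assumption 4.1 with $\mathcal L=|\mathcal O|RL$ and $\Delta=2R$.

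Throughout, $T=\mathcal L\Delta/\epsilon\ge1$, and $N$ exceeds a universal constant.

### 4.2 Convergence Analysis

**Theorem 4.2 (Sufficient entropy).** With probability at least $1/2$, Algorithm 1 returns an $\epsilon$-stationary point satisfying $J(\hat\theta)\ge J(0)-\Delta/10$. It makes $O(N+\sqrt N\,T)$ evaluations. For every $B\le N$, it can be run with a nonadaptive schedule satisfying
$$IB=O(N+\sqrt N\,T),\qquad H=O(T+\log N).$$

The proof is in Appendix B.

### 4.3 Sample Complexity Analysis

**Theorem 4.3 (Necessary entropy).** There is a universal constant $C$ with the following property. Suppose that $K=\lfloor T/\log^CN\rfloor\ge1$. Every learner that returns an $\epsilon$-stationary point with probability at least $1/2$ on every instance satisfies
$$(I+K)\,B\ \ge\ \frac{NK}{11}\,2^{-4H/K}.\tag{1}$$
In particular, if $B\le N/400$ and $H\le K$, then $IB\ge NK/400$.

Full-batch ascent costs $O(NT)$ and has $H=0$. Thus the first $T/\mathrm{polylog}\,N$ bits buy at most a polylogarithmic improvement. By Theorem 4.2, $O(T+\log N)$ bits buy the entire variance-reduced rate.

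The same obstruction occurs for policies. A bounded objective has approximately stationary points near its infimum, so here we also ask that training not substantially reduce the reward.

**Corollary 4.4 (Two-output policies).** Restrict the instances to $\mathcal O=\{0,1\}$, $r(q,o)=o$, and $L$-smooth probabilities in $[1/4,3/4]$. Suppose that, with probability at least $1/2$, a learner returns an $\epsilon$-stationary policy with $J(\hat\theta)\ge J(0)-1/10$. Then Theorem 4.3 holds with $T=L/\epsilon$.

These policies have squared scores at most $8L$, so they also satisfy SERPO's variance assumption with constants $O(L)$. One exact evaluation simulates any number of rollouts. Increasing the group size therefore does not avoid the bound.

**Proof strategy.** At each node of a tree, prompt $i$ holds a vector $z_i=u+\xi_i$, where $u,\xi_1,\dots,\xi_N$ are hidden and orthonormal. To advance, the learner must produce a vector correlated with $u$. Any such vector that it can find favors the $z_i$ it has seen, by a margin of order $N^{-1/2}$ in Euclidean norm. A smooth amplifier enlarges this margin at polylogarithmic cost. A smooth selector then opens only children labelled by prompts that the learner has used.

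Consequently, reaching a stationary point requires the schedule to spell out a root-to-leaf word. A short schedule with low entropy spells out few words, and the tree can be chosen to avoid them. For adaptive rules, the schedule itself depends on the tree, and Brouwer's theorem resolves this dependence. Appendices A and C give the details.

## 5 Conclusion

In the worst case, sample efficiency in smooth nonconvex policy optimization requires fresh randomness in the choice of prompts. The required amount is proportional to the number of full-batch steps being replaced, up to polylogarithmic factors. Reuse, larger groups and stable selection rules do not remove this requirement.

## Limitations

**Worst-case instances.** The hard instances have very large dimension and need not be efficiently computable. The result does not show that a cryptographic generator fails on a practical language model. We report no experiments.

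**Unstable selection.** For a discontinuous rule, $H$ includes randomness extracted from arbitrarily small perturbations of the data. We do not prove a seed-length bound for such rules.

**Remaining gaps.** The entropy bounds differ by a polylogarithmic factor. The upper bound uses exact per-prompt gradients.

## References

I. Amir, T. Koren, and R. Livni. 2021. SGD generalizes better than GD (and regularization doesn't help). *COLT*.

Anonymous. SERPO: Sample-efficient recursive policy optimization for large language models. ACL submission.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

M. Bun, J. Ullman, and S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

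B. Chor and O. Goldreich. 1989. On the power of two-point based sampling. *Journal of Complexity*, 5.

N. Emmenegger, R. Kyng, and A. Zehmakan. 2022. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. *AISTATS*.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.

W. Hoza and A. Klivans. 2018. Preserving randomness for adaptive algorithms. *RANDOM*.

R. Johnson and T. Zhang. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov. 2026. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. *AISTATS*.

A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. 2026. Reusing trajectories in policy gradients enables fast convergence. *ICML*.

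D. T. Nguyen, T. H. Tran, and L. M. Nguyen. 2025. Adjusted Shuffling SARAH: Advancing complexity analysis via dynamic gradient weighting. arXiv:2506.12444.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. 2017. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. 2026. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165.

M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, and M. Restelli. 2018. Stochastic variance-reduced policy gradient. *ICML*.

Y. Peng, Z. Tang, and W. Jia. 2026. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

A. Rahimi and B. Recht. 2007. Random features for large-scale kernel machines. *NeurIPS*.

Z. Shao et al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

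T. Steinke and J. Ullman. 2015. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*.

Y. Sun et al. 2025. Improving data efficiency for LLM reinforcement fine-tuning through difficulty-targeted online data selection and rollout replay. *NeurIPS*.

S. Vavasis. 1993. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3.

B. Woodworth and N. Srebro. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## A Lemmas

The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le b\log^CN$. No constant depends on $K$ or on any dimension.

Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $\chi'<0$ on $(1,2)$. We use the standard fact that a nonnegative function $\phi$ with $L$-Lipschitz gradient satisfies
$$\|\nabla\phi\|^2\le2L\phi.\tag{2}$$

### A.1 Smooth Branching

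A function is *tame* if its absolute value, gradient norm and gradient Lipschitz constant are all $\lesssim1$. A *bump* is a tame function supported within distance $\lesssim1$ of the origin.

A finite family $(p_j)$ of nonnegative $C^{1,1}$ functions is *regular* if, almost everywhere along every unit-speed line,
$$\sum_j\big(p_j+\dot p_j^2/p_j+|\ddot p_j|\big)\lesssim1,$$
where $0/0=0$. By Cauchy–Schwarz, a regular family satisfies
$$\sum_j|\dot p_j|\lesssim\Big(\sum_jp_j\Big)^{1/2}.\tag{3}$$

For a bump $\varphi$, write $\varphi[p,t]=p\,\varphi(t/\sqrt p)$ when $p>0$, and $\varphi[0,t]=0$. With $x=t/\sqrt p$,
$$\nabla_t\varphi[p,t]=\sqrt p\,\nabla\varphi(x),\qquad\partial_p\varphi[p,t]=\varphi(x)-\tfrac12\langle x,\nabla\varphi(x)\rangle.\tag{4}$$

**Lemma A.1.**

(a) If $\gamma\ge0$ is tame and $(p_j)$ is regular on a neighborhood of its support, then $(\gamma p_j)$ is regular.

(b) If $(p_j(y))$ is regular and the $\varphi_j$ are bumps with common bounds, then $(y,(t_j))\mapsto\sum_j\varphi_j[p_j(y),t_j]$ is tame.

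*Proof.* For (a), the squared derivative of $\gamma p_j$, divided by $\gamma p_j$, is at most $2\gamma\dot p_j^2/p_j+2p_j\dot\gamma^2/\gamma$. Sum over $j$ and use (2). The second derivatives are bounded by the product rule and (3).

For (b), the value and gradient bounds follow from (3) and (4). Consider a unit-speed line. Where $p_j>0$ and $x=t_j/\sqrt{p_j}$ lies in the support of $\varphi_j$, we have $\|\dot x\|\lesssim\|\dot t_j\|/\sqrt{p_j}+|\dot p_j|/p_j$. Differentiating with (4), the second derivative of the $j$th term is almost everywhere
$$\lesssim|\ddot p_j|+\dot p_j^2/p_j+\|\dot t_j\|^2$$
in absolute value. The term is $\lesssim p_j$ in absolute value, and its gradient is $\lesssim\sqrt{p_j}$. It is therefore $C^1$ across $\{p_j=0\}$, with zero gradient there, and its derivative along the line is Lipschitz. Summing gives a uniform second-derivative bound on every line, which bounds the Lipschitz constant of the gradient. ∎

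The next lemma provides a soft maximum that ignores coordinates beaten by a constant *Euclidean* margin. For $\alpha\in\mathbb R^N$, put $e_j(\tau)=(\alpha_j-\tau)_+$ and $R(\tau)=\|e(\tau)\|^2$. Define
$$M(\alpha)=\tau_0-\int_{-\infty}^{\tau_0}\chi(R(\tau))\,d\tau,\qquad p_j=\partial_jM,$$
where the choice of $\tau_0\ge\max_j\alpha_j$ is immaterial.

**Lemma A.2 (Selector).**

(a) We have $\max_j\alpha_j-\sqrt2\le M(\alpha)\le\max_j\alpha_j$ and $M(\alpha+a\mathbf1)=M(\alpha)+a$.

(b) The $p_j$ are nonnegative $C^2$ functions that sum to one and form a regular family. Moreover, $\|\nabla^2M\|\le C$.

(c) Suppose that $\sum_{l\in\mathcal E}(\alpha_l-\max_{j\notin\mathcal E}\alpha_j)_+^2>2$. Then, near $\alpha$, $M$ equals the same construction applied only to the coordinates in $\mathcal E$.

*Proof.* Part (a) is immediate. For (c), the full and restricted versions of $R(\tau)$ agree when $\tau\ge\max_{j\notin\mathcal E}\alpha_j$, and both exceed $2$ otherwise. The hypothesis is an open condition.

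For (b), put $\Gamma=-\chi'\ge0$. Then $p_j=2\int e_j\Gamma(R)\,d\tau$, and $R'=-2\sum_je_j$ gives $\sum_jp_j=1$. Let $\tau_*$ satisfy $R(\tau_*)=2$. All integrals below may be restricted to $\tau\ge\tau_*$, where $\|e\|\le\sqrt2$ and
$$\sum_j\int_{\tau_*}^\infty e_j\,d\tau=1.\tag{5}$$
In a unit direction $d$,
$$\dot p_j=2d_j\int_{-\infty}^{\alpha_j}\Gamma(R)\,d\tau+4\int e_j\Gamma'(R)\langle e,d\rangle\,d\tau.$$
For $g\ge0$ we have $(\int_0^\infty g)^2\le2\|g\|_\infty\int_0^\infty xg(x)\,dx$. The square of the first term is therefore at most $Cd_j^2p_j$. By (2), $|\Gamma'|\le C\sqrt\Gamma$, so Cauchy–Schwarz bounds the square of the second by $Cp_j\int_{\tau_*}^\infty e_j$. Hence $\sum_j\dot p_j^2/p_j\le C$. This also bounds $\ddot M=\sum_jd_j\dot p_j$.

Finally,
$$\ddot p_j=2d_j^2\,\Gamma(R(\alpha_j))+8d_j\int_{-\infty}^{\alpha_j}\Gamma'(R)\langle e,d\rangle\,d\tau+\int e_j\Big(8\Gamma''(R)\langle e,d\rangle^2+4\Gamma'(R)\sum_{l:\alpha_l>\tau}d_l^2\Big)d\tau,$$
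which is continuous in $\alpha$. The absolute values of the three terms have bounded sums over $j$, by $\|d\|=1$, by $\sum_j|d_j|e_j(\tau_*)\le\sqrt2$, and by (5), respectively. ∎

For a unit vector $v$, define $\sigma_v(t)=(2\langle t,v\rangle-\|t\|)_+$. Then $\sigma_v(t)\le\|t\|$ and $\|\nabla\sigma_v^2\|\le6\sigma_v$. The gradient $\nabla\sigma_v^2$ is $20$-Lipschitz and positively homogeneous of degree one.

**Lemma A.3 (No cancellation).** If $\gamma\ge3/4$ and $\gamma'\ge0$, then $G=\gamma\nabla\sigma_v^2(t)-t+\gamma'v$ satisfies
$$\|G\|\ge\max\{\|t\|/5,\ \gamma'/6\}.$$

*Proof.* The case $t=0$ is clear. Otherwise, write $r=\|t\|$, $\sigma=\sigma_v(t)$ and $x=\langle t,v\rangle/r$. Then
$$G=(4\gamma\sigma+\gamma')v-(2\gamma\sigma+r)\,t/r,\qquad\langle G,v\rangle\ge2\gamma\sigma+\gamma'-r.$$
If $x\ge0.9$, then $\sigma\ge0.8r$ and $\langle G,v\rangle\ge r/5$. If $0\le x<0.9$, the component of $G$ orthogonal to $v$ has norm at least $0.4r$. If $x<0$, then $\sigma=0$ and $\|G\|\ge r$. In all cases, $\gamma'\le\|G\|+r\le6\|G\|$. ∎

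### A.2 The Amplifier

We first choose a small universal constant $\rho$, and then a large universal constant $s_0$. Set $\Lambda=\sqrt N/\log^3N$. Choose smooth nondecreasing functions as follows.

- The center $\lambda(s)$ equals $0$ for $s\le s_0$ and $2$ for $s\ge s_0+1$. Its derivatives are bounded independently of $s_0$.
- The scale $\ell(s)$ equals $\rho$ for $s\le s_0+1$ and $\Lambda$ for $s\ge s_1$, where $s_1=O(\log N)$. The first three derivatives of $\log_2\ell$ are bounded by one.

Let $g\in\mathbb R^D$ have independent coordinates, each a sum of $M_0\ge(400\Lambda)^2$ independent signs divided by $\sqrt{M_0}$. Regard $\Phi(x)=e^{\mathrm i\langle g,x\rangle}$ as a unit vector in the finite-dimensional real Hilbert space $L^2(g;\mathbb C)$. By Khintchine's inequality, its first three derivatives are bounded by $C$. Since $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$,
$$\langle\Phi(x),\Phi(x')\rangle=\prod_l\cos^{M_0}\!\Big(\frac{x_l-x'_l}{\sqrt{M_0}}\Big)\le e^{-\|x-x'\|^2/2}\quad\text{when }\|x-x'\|\le400\Lambda.$$

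Take a smooth $\psi$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\psi(\cdot-k)^2=1$. Define
$$\Psi(s,x)=\Big(\psi(\log_2\ell(s)-k)\,\big[\Phi(2^kx)-\Phi(0)\big]\Big)_k,$$
keeping the finitely many $k$ that occur. Then $\Psi(s,0)=0$ and $\|\Psi\|\le2$. Only levels with $\ell/2<2^k<2\ell$ are active. This has two consequences. First,
$$\|\Psi(s,x)-\Psi(s,x')\|\ge\tfrac13\min\{1,\ \ell(s)\|x-x'\|\}\qquad(\|x\|,\|x'\|\le100).\tag{6}$$
Second, near any $s^*$, the first three derivatives of $\Psi$ are bounded by $C$ in the coordinates $(s,\ell(s^*)x)$.

Let $U$ be the open set of $w=(s,y)$ such that $\|y-\Psi(s,x_0)\|<4\rho$ for some $\|x_0\|<10$.

**Lemma A.4 (Decoder).** On $U$, the distance $\|y-\Psi(s,x)\|$ has a unique minimizer $X(w)$ over $\|x\|\le100$. Put $n=y-\Psi(s,X)$. Then $\|X\|\le34$, the first two derivatives of $X$ are bounded by $C/\ell$, and those of $n$ are bounded by $C$. Moreover,
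$$\nabla_y\|n\|^2=2n,\qquad\Psi_x^\top n=0,\qquad D_yX=\mathsf H^{-1}\Psi_x^\top,\tag{7}$$
where $\mathsf H=\Psi_x^\top\Psi_x-\langle n,\Psi_{xx}\rangle$ has eigenvalues in $[c\ell^2,C\ell^2]$. The constants do not depend on $\rho$ or $s_0$.

*Proof.* Any minimizer satisfies $\|\Psi(s,X)-\Psi(s,x_0)\|<8\rho$. By (6), $\ell\|X-x_0\|<24\rho$. Since $\ell\ge\rho$, this gives $\|X\|\le34$.

In the coordinate $\ell x$, (6) shows that the singular values of the derivative of $\Psi$ are at least $1/3$. Throughout the ball $\ell\|x-x_0\|\le24\rho$, the residual has norm at most $C\rho$. The Hessian of half the squared distance is therefore at least $1/9-C\rho\ge1/10$ on this ball, which proves uniqueness. Apply the implicit function theorem to $\Psi_x^\top n=0$ in the rescaled coordinates. Differentiating once and twice gives (7) and the derivative bounds. ∎

For $\|z\|\le\sqrt2$, define on $U$
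$$W_z=\ell\,\big(\|X\|^2-2\lambda\langle X,z\rangle+\lambda^2-1\big),\qquad E_z=\|n\|^2+(W_z)_+^2,\qquad\beta_z=\chi(E_z/\rho^2).$$
Set $\beta_z=0$ outside $U$, and put
$$A_z(w)=(s+1)_+^2\,\chi(s-s_1)\,\beta_z(w).$$

**Lemma A.5 (Amplifier).** Each $A_z$ is a nonnegative bump. Let $u,\xi_1,\dots,\xi_N$ be orthonormal, let $z_i=u+\xi_i$, and let $\omega_i\in[0,2]$ have mean one. Put $\bar A=\frac1N\sum_i\omega_iA_{z_i}$. If $\|\nabla\bar A(w)-w\|\le\rho/12$, then $w$ is *terminal*, meaning that
$$w\in U,\qquad s_1+1\le s\le s_1+2,\qquad\|n\|^2\le2\rho^2,\qquad\|X-2u\|\le1.1.$$

*Proof.* **Smoothness.** If $E_z\le2\rho^2$, then $W_z\le\sqrt2\,\ell$. This gives $\|X-\lambda z\|^2\le5+\sqrt2$, and hence $\|X\|<6$. The set $\{E_z\le2\rho^2\}$ is therefore closed in the ambient space and contained in $U$, and $\|y\|\le3$ on it. By Lemma A.4, the first two derivatives of $W_z$ are bounded where $|W_z|\le1$. Here we use that $\lambda$ varies only while $\ell=\rho$. Thus $A_z$ is a bump.

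**Averaging.** Write $\beta_z=\phi(\|n\|^2,W_z)$. The functions $\phi$, $\partial_1\phi$, $\partial_2\phi$ and $W\partial_2\phi$ are bounded and Lipschitz in the second argument $W$. Also,
$$\nabla W_z=(\ell'/\ell)\,W_z\nabla s+\ell\,\nabla(W_z/\ell),$$
and the second term has bounded norm. Since $W_{z_i}-W_u=-2\ell\lambda\langle X,\xi_i\rangle$, it follows that
$$\nabla\beta_{z_i}-\nabla\beta_u=O\big(\Lambda|\langle X,\xi_i\rangle|\big)+c_i\,\mathsf M\xi_i,$$
where $|c_i|\le C$ and $\mathsf M=-2\ell\,D(\lambda X)^\top$ has norm at most $C$. Similarly, $|\beta_{z_i}-\beta_u|\le C\Lambda|\langle X,\xi_i\rangle|$. Orthonormality gives $\sum_i|\langle X,\xi_i\rangle|\le34\sqrt N$ and $\|\sum_i\omega_ic_i\xi_i\|\le C\sqrt N$. Hence
$$\|\nabla\bar A-\nabla A_u\|\le Cs_1^2\Lambda/\sqrt N\le\rho/12.$$

It suffices to consider $F=A_u-\frac12\|w\|^2$ at a point where $\|\nabla F\|\le\rho/6$. We drop the subscript $u$, and note that $W=\ell(\|X-\lambda u\|^2-1)$.

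**Case $s\le s_0$.** Here $\ell=\rho$ and $\lambda=0$. We claim that $\langle y,\nabla_y\beta\rangle\le0$. Only points with $\rho^2\le E\le2\rho^2$ matter, and there $\|X\|\le2$. Taylor expansion from $X$ to $0$ gives $y=n+\Psi_xX+O(\rho^2)$. By (7),
$$\langle y,n\rangle=\|n\|^2+O(\rho^3),\qquad D_yX[y]=X+O(\rho).$$
Therefore $\langle y,\nabla_yW\rangle=2\rho\|X\|^2+O(\rho^2)\ge W-O(\rho^2)$, and
$$\langle y,\nabla_yE\rangle\ge2E-O(\rho^3)>0.$$
These implied constants do not depend on $\rho$, so the claim holds for small $\rho$.

The claim gives $\|y\|\le\|\nabla_yF\|\le\rho/6$. Then $\|n\|\le\rho/6$, and (6) gives $\|X\|\le1$. Thus $\beta=1$ and $\partial_sF=2(s+1)_+-s\ge1$, a contradiction.

**Case $s>s_0$.** We must have $E\le2\rho^2$ and $s\le s_1+2$, since otherwise $\partial_sF=-s$. If $s\ge s_1+1$, then $w$ is terminal. Suppose instead that $s<s_1+1$, so that $A_u=(s+1)^2\beta$.

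By (7), the two summands of $\nabla_yE=2n+2W_+\nabla_yW$ are orthogonal. If $W>0$, then $\|X-\lambda u\|>1$, and (7) gives $\|\nabla_yW\|\ge c$. Hence $\|\nabla_yE\|\ge c\sqrt E$, whereas $|\partial_sE|\le C\sqrt E$. Consequently,
$$|\partial_s\beta|\le C\|\nabla_y\beta\|.$$
The bound on $\nabla_yF$, together with $\|y\|\le3$, gives $(s+1)^2\|\nabla_y\beta\|\le4$. The bound on $\partial_sF$ then gives $|2(s+1)\beta-s|\le C$. For large $s_0$, this forces $\beta\in[1/4,3/4]$. In that range $|\chi'|\ge c$, so $\|\nabla_y\beta\|\ge c$. This contradicts $(s+1)^2\|\nabla_y\beta\|\le4$ when $s_0$ is large. ∎

## B Proof of Theorem 4.2

For fixed $\theta,\theta'$, pairwise independence makes $\nabla J_{\mathcal M}(\theta)-\nabla J_{\mathcal M}(\theta')$ unbiased, with variance at most $2\mathcal L^2\|\theta-\theta'\|^2/b$. Each step has length at most $\eta$. Conditional on the block's iterates, a refresh therefore adds centered error of variance at most $2m\mathcal L^2\eta^2/b$. Fewer than $b/m$ refreshes separate a block from its snapshot. Thus $e=v_0-\nabla J(\theta_0)$ satisfies $\mathbb E\|e\|\le\sqrt2\,\mathcal L\eta$.

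To control reuse, define a reference path by $\theta_0^*=\theta_0$ and
$$\theta_{k+1}^*=\theta_k^*+\mathrm{step}(\nabla J(\theta_k^*)+e).$$
It is independent of $\mathcal M$. Hence
$$\mathbb E\big\|v_0+\nabla J_{\mathcal M}(\theta_k^*)-\nabla J_{\mathcal M}(\theta_0)-\nabla J(\theta_k^*)-e\big\|\le a:=m\mathcal L\eta\sqrt{2/b}.$$
The map $\nabla J_{\mathcal M}$ is $2\mathcal L$-Lipschitz. The step map is a scaled projection onto a ball, so it is $10^{-4}/\mathcal L$-Lipschitz. Thus $d_k=\mathcal L\,\mathbb E\|\theta_k-\theta_k^*\|$ satisfies $d_{k+1}\le d_k+10^{-4}(a+2d_k)$, and $a+2d_k\le a\exp(m/5000)$. For large $N$,
$$\mathbb E\|v_k-\nabla J(\theta_k)\|\le\sqrt2\,\mathcal L\eta+a+3d_k\le2\mathcal L\eta.\tag{8}$$

Put $\phi(v)=\min\{\|v\|,\|v\|^2/\sqrt\epsilon\}$. Smoothness gives
$$J(\theta_{k+1})\ge J(\theta_k)+\eta\,\phi(v_k)-\eta\|v_k-\nabla J(\theta_k)\|-\mathcal L\eta^2/2.\tag{9}$$
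Sum over all updates. At the returned point, the estimate $\hat v$ satisfies
$$\mathbb E\phi(\hat v)\le\frac\Delta{\eta S}+\frac52\mathcal L\eta\le0.026\sqrt\epsilon.$$
Markov's inequality gives $\Pr(\|\hat v\|>\sqrt\epsilon/2)\le0.104$. By (8), the estimation error exceeds $\sqrt\epsilon/2$ with probability at most $0.001$. The negative terms in (9) have expected total at most $\frac52S\mathcal L\eta^2\le0.011\Delta$. Hence $J(\hat\theta)<J(0)-\Delta/10$ with probability at most $0.11$. A union bound proves the guarantee.

There are $\lceil S/m\rceil$ blocks, each using $4m$ bits and $O(mb)$ evaluations, and $O(1+S/b)$ snapshots. The index sequence does not depend on the objective. Grouping it into consecutive batches of size $B$ gives the stated schedule. ∎

## C Sample Complexity Analysis

### C.1 The Hard Instance

The nodes of the tree are words $h$ over $[N]$ of length at most $K$. The children of $h$ are $hj$, the leaves have length $K$, and $V$ is the set of non-root nodes.

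Independently for each non-leaf $h$, draw a uniformly random orthonormal system $u_h,\xi_{h1},\dots,\xi_{hN}$ in $\mathbb R^D$, and put $z_{hj}=u_h+\xi_{hj}$. For each $h\in V$, draw an independent uniform unit vector $v_h\in\mathbb R^D$. The instance also has weights $\omega\in[0,2]^V$. They are *balanced* if $\frac1N\sum_j\omega_{hj}=1$ for every non-leaf $h$.

The parameter $\theta$ consists of an amplifier variable $w_h$ for each non-leaf and a variable $t_h\in\mathbb R^D$ for each $h\in V$. Write $\mathbf t_h=(t_{hj})_j$.

**Selecting children.** For a non-leaf $h$ and $w\in U$, put $\alpha_j=10\sqrt N\langle X(w),z_{hj}\rangle$ and
$$P_{hj}(w)=\chi(s-s_1-1)\,\chi(s_1+2-s)\,\chi\Big(\frac{\|n\|^2}{2\rho^2}\Big)\chi\Big(\frac{\|X\|^2}{16}\Big)\Big(1-\chi\Big(\frac{M(\alpha)}{4\sqrt N}\Big)\Big)\,p_j(\alpha).$$
The support is a compact subset of $U\cap\{s\ge s_1\}$, and we extend $P_{hj}$ by zero.

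This family is regular. Indeed, put $\alpha'_j=10\sqrt N\langle X,\xi_{hj}\rangle$. Lemma A.2(a) gives $p(\alpha)=p(\alpha')$ and $M(\alpha)=M(\alpha')+10\sqrt N\langle X,u_h\rangle$. Near the support, the first two derivatives of $\sqrt NX$ are $\lesssim1$. By orthonormality, so are those of $\alpha'$. Regularity follows from the chain rule, Lemma A.2(b) and Lemma A.1(a).

At a terminal point, the mean of the $\alpha_j$ is at least $9\sqrt N-31$. Thus $M(\alpha)\ge8\sqrt N$, and
$$\sum_jP_{hj}(w)=1.\tag{10}$$

With $\varphi_v(t)=\langle t,v\rangle\chi(\|t\|^2)$, define
$$\Xi_h(w,\mathbf t)=\chi(\|\mathbf t\|^2)\sum_j\varphi_{v_{hj}}[P_{hj}(w),t_j].$$
By Lemma A.1(b), $\Xi_h$ is a bump.

**Joining the levels.** For $|h|=k\ge1$, put
$$\sigma_h=\sigma_{v_h}(t_h),\qquad Y_k=\sum_{|h|=k}\sigma_h^2,\qquad a_h=\sigma_h^2\,\chi(Y_k),\qquad Z_k=\sum_{|h|=k}a_h\le2.$$
At the root, put $a_\emptyset=Z_0=1$. The family $(\sigma_h^2)_{|h|=k}$ is regular on $\{Y_k<3\}$, because its members depend on disjoint variables. By Lemma A.1(a), $(a_h)_{|h|=k}$ is regular.

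Choose $\mu$ and $\nu$ to be sufficiently small inverse powers of $\log N$. Define $f=\frac1N\sum_if_i$, where
$$f_i(\theta)=-\frac{\|\theta\|^2}2+\sum_{k=1}^KZ_k+\sum_{|h|<K}\Big(\omega_{hi}\,A_{z_{hi}}[\nu^2a_h,w_h]+\mu\,\Xi_h[\nu^2a_h,(w_h,\mathbf t_h)]\Big).\tag{11}$$

**Proposition C.1.** There is $\kappa\lesssim1$ such that the following hold.

(a) Each $\nabla f_i$ is $\kappa$-Lipschitz, $f_i(0)\ge0$, and $-K\le f_i+\frac12\|\theta\|^2\le3K$.

(b) If $\omega$ is balanced and $\|\nabla f(\theta)\|\le1/\kappa$, then $\sigma_h>0$ for some leaf $h$.

*Proof.* (a) By Lemma A.1(b), the terms belonging to one level sum to a tame function. Each variable occurs in at most two levels, so the smoothness constant is independent of $K$. For small $\nu$, each level of the last sum in (11) has absolute value at most one. At the origin, only the nonnegative amplifier term of the root remains.

(b) We first show that
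$$Y_{k+1}<1\quad\Longrightarrow\quad\|\nabla f\|\ge\mu\nu\sqrt{Z_k}/6.\tag{12}$$
If $Y_{k+1}<1$, then locally $a_{hj}=\sigma_{hj}^2$ for all $|h|=k$. Fix such an $h$ with $a_h>0$, and set $(w,\mathbf t)=(w_h,\mathbf t_h)/(\nu\sqrt{a_h})$. By (4) and homogeneity, the gradients of $f$ in $w_h$ and $t_{hj}$, divided by $\nu\sqrt{a_h}$, are
$$G_w=\nabla\bar A(w)-w+\mu\nabla_w\Xi_h,\qquad G_j=\gamma_j\nabla\sigma_{v_{hj}}^2(t_j)-t_j+\mu\nabla_{t_j}\Xi_h.$$
Here $\bar A$ is the averaged amplifier of $h$. The coefficient $\gamma_j$ is the derivative of $f$ with respect to $a_{hj}$, taken to be one if $a_{hj}=0$. By (4), $|\gamma_j-1|\lesssim\nu^2$, so $\gamma_j\ge3/4$. We may also assume that $\mu\|\nabla\Xi_h\|\le\rho/24$.

The combined vector $(G_w,(G_j)_j)$ has norm at least $\mu/6$ in each of three cases.

- If $w$ is not terminal, Lemma A.5 gives $\|G_w\|\ge\rho/24$.
- If $\|\mathbf t\|\ge1$, Lemma A.3 gives $\|(G_j)_j\|\ge1/5-\rho/24$.
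- Otherwise, consider each $j$ with $P_{hj}>0$. If $\|t_j\|\le\sqrt{P_{hj}}$, then $\nabla_{t_j}\Xi_h=\sqrt{P_{hj}}\,v_{hj}$, and Lemma A.3 gives $\|G_j\|\ge\mu\sqrt{P_{hj}}/6$. If $\|t_j\|>\sqrt{P_{hj}}$, it gives the stronger bound $\|G_j\|\ge(1/5-C\mu)\sqrt{P_{hj}}$. Sum the squares and use (10).

The blocks belonging to different $h$ are orthogonal, so (12) follows.

Next suppose that $Y_{k+1}\ge1$. In the variables $(t_h)_{|h|=k+1}$, the quadratic term has gradient norm at least one. The level-$k$ terms contribute $\lesssim\nu$, hence at most $1/4$. By (3) and (4), all other terms contribute at most $\kappa_1\sqrt{Z_{k+1}}$, for some $1\le\kappa_1\lesssim1$. Therefore
$$Y_{k+1}\ge1\ \text{ and }\ \|\nabla f\|\le1/4\quad\Longrightarrow\quad\sqrt{Z_{k+1}}\ge1/(2\kappa_1).\tag{13}$$
If $\|\nabla f\|<\mu\nu/(12\kappa_1)$, then (12) and (13) give $\sqrt{Z_k}\ge1/(2\kappa_1)$ for every $k$, by induction. In particular, $Z_K>0$. ∎

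### C.2 The Schedule Must Spell a Leaf

A schedule *carries* the word $j_1\cdots j_K$ if there are rounds $r_1\le\dots\le r_K$ with $j_k\in\mathcal B_{r_k}$ for all $k$.

**Proposition C.2.** Fix any $\omega\in[0,2]^V$ and any learner making at most $Q$ evaluations. With probability at least $1-\varepsilon_D$, every leaf $h$ with $\sigma_h(\hat\theta)>0$ is carried by the schedule and has positive weight at every nonempty prefix. Here $\varepsilon_D$ depends only on $N,K,Q,D$, and tends to zero as $D\to\infty$.

*Proof.* We simulate the learner while revealing the random vectors gradually. Initially only the root is *open*. An evaluation of $f_i$ opens $hi$ for every previously open non-leaf $h$ with $\omega_{hi}>0$. Opening $hi$ reveals $z_{hi}$ and $v_{hi}$. Every open leaf has the two properties in the statement.

Let $\mathcal E_h$ be the set of labels of the children of $h$ that were open before the current evaluation. The simulator answers with the value and gradient of a truncated $f_i$. It sets $\sigma_h=0$ for nodes that were not yet open, and computes $M$ and $p$ at $h$ using only the coordinates in $\mathcal E_h$. If $\mathcal E_h$ is empty, it sets $\Xi_h=0$. The answer depends only on revealed vectors.

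Which vectors are revealed next is determined by the learner's randomness and the earlier revealed vectors. Conditional on this past, unrevealed $v_h$ remain uniform. The conditional law of each orthonormal system is invariant under orthogonal maps that fix its revealed vectors.

Consider a query point, or the output, in the simulated run. For a node that is not open, Markov's inequality applied to $\langle t_h,v_h\rangle^2$ gives $\Pr(\sigma_h>0)\le4/D$.

Now take an open non-leaf $h$ whose simulated $a_h$ is positive and whose rescaled variable $w_h/(\nu\sqrt{a_h})$ lies in $U$. Its decoded vector $X$ is determined by the past. The vectors $z_{hj}$ have Gram matrix $\mathrm{Id}+\mathbf1\mathbf1^\top$. Thus, for $j\notin\mathcal E_h$, the projection of $z_{hj}$ onto the span of its revealed siblings is
$$\frac1{|\mathcal E_h|+1}\sum_{l\in\mathcal E_h}z_{hl}.$$
The remainder is uniform on a sphere of radius at most $\sqrt2$, in a space of dimension at least $D-N$. Except with probability $CN^2/(D-N)$, therefore,
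$$|\alpha_j-\alpha^*|\le\frac1{100\sqrt N},\qquad\text{where }\alpha^*=\frac1{|\mathcal E_h|+1}\sum_{l\in\mathcal E_h}\alpha_l.\tag{14}$$
Let $\varepsilon_D$ be the union bound over these exceptional events, for all nodes and all $Q+1$ points.

Suppose that none occurs. Put $G=\big(\sum_{l\in\mathcal E_h}(\alpha_l-\alpha^*)_+^2\big)^{1/2}$. The definition of $\alpha^*$ gives
$$\alpha^*=\sum_{l\in\mathcal E_h}(\alpha_l-\alpha^*)\le\sqrt N\,G.$$
There are two cases.

- If $G<3/2$, every $\alpha_j$ is less than $4\sqrt N$. The true and truncated $\Xi_h$ then both vanish near the query.
- If $G\ge3/2$, then (14) leaves a Euclidean margin of at least $G-1/100>\sqrt2$ over all unrevealed coordinates. By Lemma A.2(c), the true and truncated $\Xi_h$ agree near the query.

Nodes that are not open have $\sigma_h^2=0$ and $\nabla\sigma_h^2=0$, so their activities contribute neither value nor gradient. All simulated answers are thus correct, and the real and simulated runs coincide. At the output, only open nodes have $\sigma_h>0$. ∎

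### C.3 Proof of Theorem 4.3

**Scaling.** Set $J_i(\theta)=\frac\Delta{3K}f_i(\gamma\theta)$, where $\gamma^2=3K\mathcal L/(\kappa\Delta)$. Proposition C.1(a) gives Assumption 4.1, and
$$\|\nabla J(\theta)\|^2=\frac{\mathcal L\Delta}{3K\kappa}\|\nabla f(\gamma\theta)\|^2.$$
For a large enough exponent $C$, we have $K\le T/(3\kappa^3)$. An $\epsilon$-stationary point then satisfies the gradient condition of Proposition C.1(b).

**Perturbing the weights.** For $x\in\mathbb R^V$, let $\bar x$ be its coordinatewise projection onto $[0,1]$, and put
$$\omega_{hj}(x)=\frac{\bar x_{hj}}{\max\{1/2,\ N^{-1}\sum_l\bar x_{hl}\}}\in[0,2].$$
Fix $\delta>0$. For $x\in[-1,2]^V$, consider the random instance with weights $\omega(x+\zeta)$, where $\zeta$ is uniform on $[-\delta',\delta']^V$.

The map $\omega(\cdot)$ is Lipschitz. The functions in (11) are affine in $\omega$, with coefficients whose values and gradients are bounded independently of $D$. We can therefore choose $\delta'\in(0,1)$, independently of $D$ and $x$, so that all realizations lie within distance $\delta$ of each other.

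Choose $D$ so large that $(5/(2\delta'))^{|V|}\varepsilon_D\le1/4$. By averaging, we can fix all the vectors so that the conclusion of Proposition C.2 fails with probability at most $\varepsilon_D$ when the argument of $\omega$ is uniform on $[-2,3]^V$. Comparing densities, it then fails with probability at most $1/4$ under $x+\zeta$, for *every* $x\in[-1,2]^V$.

**A fixed point.** Let $\Omega_x(h)$ be the expected number of leaves that extend $h$ and are carried by the schedule on this random instance. It is continuous in $x$, because the law of $x+\zeta$ is continuous in total variation. Also $\Omega_x(h)=\sum_j\Omega_x(hj)$. Counting the choices of rounds and prompts gives
$$\Omega_x(\emptyset)\le\binom{I+K-1}{K}B^K\le\Sigma_0:=\Big(\frac{eB(I+K)}K\Big)^K.$$
Put $\Sigma_k=(4/N)^k\Sigma_0$ and
$$y_{hj}(x)=\frac{N\,\Omega_x(hj)}{\max\{\Omega_x(h),\Sigma_{|h|}\}}.$$
Map $x$ to the vector whose $hj$ coordinate is the projection of $5-\frac32y_{hj}(x)$ onto $[-1,2]$. This is a continuous map of $[-1,2]^V$ into itself. By Brouwer's theorem, it has a fixed point $x^*$.

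Since $\sum_jy_{hj}\le N$, at least half the children of each node have $y_{hj}\le2$, and hence $x^*_{hj}=2$. The weights $\omega(x^*+\zeta)$ are therefore always balanced.

If $y_{hj}\ge4$, then $x^*_{hj}=-1$, and the weight of $hj$ is always zero. Call a leaf *allowed* if $y<4$ at all its nonempty prefixes. By induction along an allowed leaf, every prefix $h$ satisfies $\Omega_{x^*}(h)\le\Sigma_{|h|}$. In particular, each allowed leaf is carried with probability at most $\Sigma_K$.

**Entropy.** The learner succeeds with probability at least $1/2$. By Propositions C.1 and C.2, its schedule carries an allowed leaf with probability at least $1/4$. Every individual schedule that does so has probability at most $\Sigma_K$. Hence
$$H_\delta\ge\frac14\log_2\frac1{\Sigma_K}=\frac K4\log_2\frac{NK}{4eB(I+K)},$$
where the inequality is trivial if $\Sigma_K>1$. Letting $\delta\downarrow0$ and using $4e<11$ proves (1).

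If $H\le K$ and $B\le N/400$, then (1) gives $IB\ge NK/176-NK/400\ge NK/400$. ∎

### C.4 Proof of Corollary 4.4

Choose a smooth nondecreasing $\phi\ge-1/4$ that is constant on $(-\infty,-1/4]$ and equals the identity on $[-1/5,\infty)$. Define
$$\pi_\theta(1|q_i)=\frac12+\phi\Big(\frac{f_i(\gamma\theta)}{100K}\Big).$$
Since $f_i\le3K$, these probabilities lie in $[1/4,3/4]$.

Where $\phi$ is not locally constant, $f_i\ge-25K$. Applying (2) to $3K-f_i$ gives $\|\nabla f_i\|^2\le56\kappa K$ there. The probabilities are therefore $C\gamma^2\kappa/K$-smooth, and we choose $\gamma$ to make this equal to $L$. The same gradient bound shows that the instance remains uniformly continuous in $\omega$, independently of $D$.

Suppose that $J(\theta)\ge J(0)-1/10$. Since $J(0)\ge1/2$, some argument of $\phi$ is at least $-1/10$. By Proposition C.1(a), any two arguments differ by at most $0.04$. All of them therefore lie where $\phi$ is locally the identity, and
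$$\|\nabla J(\theta)\|^2=\frac{cL}{\kappa K}\|\nabla f(\gamma\theta)\|^2.$$
For $K\le L/(\epsilon\log^CN)$, a successful output again satisfies the gradient condition of Proposition C.1(b). An evaluation of $f_i$ determines the corresponding evaluation of $J_i$, so Proposition C.2 and the rest of Section C.3 apply unchanged. Finally, (2) gives $\|\nabla\log\pi_\theta(o|q_i)\|^2\le2L/\pi_\theta(o|q_i)\le8L$. ∎
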